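\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\enr}{\bar{e}_{\text{no-relay}}}
\newcommand{\eopt}{e^{*}_{\text{no-relay}}}
\newcommand{\SNR}{\text{SNR}}

\begin{document}

\title{A Repetition Proof of the Error Bound for Relay-Assisted Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{over-the-air federated learning} (FL), relays can help devices with weak channels deliver their model updates to a server. Lin, Liu, and Zhang proved that their two-phase relaying scheme, with one relay and equal aggregation weights, has no larger an aggregation error than the scheme without relays whenever two signal-to-noise ratio (SNR) conditions hold. Their proof reformulates a non-convex problem three times and then analyzes two cases. In this paper, we prove the theorem by one substitution. If the relays are silent and each device sends its symbol twice at half power, the two-phase scheme reproduces the error of any design without relays exactly. The theorem therefore holds without either SNR condition, for all weights and any number of relays, and against the optimal design without relays. Separately, we recover the two SNR conditions from an explicit design with an active relay. An exact example shows that the designs used in the original proof cannot always match the optimal design without relays.
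\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model by repeatedly averaging updates computed on many devices \cite{mcmahan}. In a wireless network, over-the-air computation \cite{nazer} lets the channel form this average: the devices transmit together, and an access point (AP) rescales the sum that it receives. The standard design inverts every channel \cite{chen}, so its mean-square error (MSE) is set by the weakest device. Liu \emph{et al.} \cite{liu} and Cao \emph{et al.} \cite{cao} found the MSE-optimal design, which accepts some misalignment in exchange for less noise.

Amplify-and-forward (AF) relays offer another way to help weak devices. Wang \emph{et al.} \cite{wang} studied aggregation through several relays. Tang \emph{et al.} \cite{tang} combined direct and relayed signals coherently, and Zhang \emph{et al.} \cite{zhang} considered which devices should use the relay. Lin, Liu, and Zhang \cite{lin} proposed a two-phase FL scheme in which the devices transmit, and the AP listens, in both phases. Their main theorem \cite[Theorem 4.1]{lin} states that, with one relay and equal weights, the optimized scheme is at least as accurate as the scheme without relays under two signal-to-noise ratio (SNR) conditions.

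The only earlier proof that we know is that of \cite[Appendix B]{lin}. It begins by discarding what the AP receives in the first phase. The relay must then make up for the lost signal, and the rest of the proof determines when it can. This takes four auxiliary variables, three reformulations, and a two-case analysis of quadratic inequalities.

In this paper, we keep the first-phase signal and switch off the relays instead. This gives the following results.
\begin{itemize}
\item We prove the theorem of \cite{lin} by one substitution (Theorem \ref{thm:main}). The proof solves no optimization problem and uses no earlier result. It also removes all four hypotheses: the single relay, the equal weights, and the two SNR conditions.
\item We explain the SNR conditions by a short calculation with an active relay (Proposition \ref{prop:active}). We also show that discarding the first-phase signal can rule out any comparison with the optimal design without relays (Proposition \ref{prop:example}). Neither proposition is needed for the theorem.
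\end{itemize}
The ingredients of the proof are known. Averaging repeated transmissions is classical, and Hellstr\"om \emph{et al.} \cite{hellstrom} applied it to over-the-air FL without relays. Moreover, \cite[Algorithm 1]{lin} is initialized by channel inversion split equally between the phases, although with the relays at full power. Our observation is that this split, with silent relays, already proves the theorem.

Section II recalls the model and the theorem of \cite{lin}. Section III gives the proof. Section IV treats an active relay, Section V presents the example, and Section VI concludes.

\emph{Notations}: We write $\mathbb{C}$ for the complex numbers and $(x)_+$ for $\max\{x,0\}$. The index $k$ runs over the devices $1,\dots,K$, and $n$ runs over the relays $1,\dots,N$.

\section{System Model and Problem Formulation}
\subsection{System Model}
We use the model of \cite{lin}. Device $k$ holds a symbol $s_k$, which is one normalized entry of its model update. The symbols are uncorrelated, with zero mean and unit variance. The AP wants $\sum_k \rho_k s_k$, where $\rho_k>0$ are the aggregation weights.

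The device--AP, device--relay, and relay--AP channels are $h_k, g_{k,n}, f_n\in\mathbb{C}$, respectively. They are known and stay fixed during an aggregation. Every reception adds independent zero-mean noise of variance $\sigma^2>0$. Each device has a power budget $2P_0>0$, and each relay has a budget $P_r\ge 0$.

\subsection{Preliminaries on Aggregation Without Relays}
Device $k$ sends $a_k s_k$, where $|a_k|^2\le 2P_0$, and the AP multiplies its received signal by $c\in\mathbb{C}$. The MSE is
\begin{equation}\label{eq:E0}
E_0=\sum_k |c h_k a_k-\rho_k|^2+|c|^2\sigma^2 .
\end{equation}
Let $\eopt$ be the infimum of \eqref{eq:E0} over all such designs. By continuity, requiring $c\neq0$ does not change it. The benchmark used in \cite{lin} is
\begin{equation}\label{eq:bench}
\enr=\frac{\sigma^2}{2P_0}\max_k\frac{\rho_k^2}{|h_k|^2}.
\end{equation}
We assume that every $h_k\ne0$, since otherwise \eqref{eq:bench} is infinite and any comparison with it is trivial.

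\begin{remark}\label{rem:bench}
In \cite[Lemma 2.1]{lin}, \eqref{eq:bench} is described as the minimum of \eqref{eq:E0}. It is in fact the MSE of channel inversion, which is suboptimal \cite{liu,cao}; Section V gives an instance. The theorem of \cite{lin} can thus be read as a comparison with either $\enr$ or $\eopt$. We prove both versions.
\end{remark}

\subsection{Two-Phase Relay-Assisted Aggregation}
In the first phase, device $k$ sends $a_{k,1}s_k$, and the relays and the AP listen. In the second phase, device $k$ sends $a_{k,2}s_k$, while relay $n$ forwards its received signal multiplied by $b_n$. The AP adds its two observations with weights $c_1$ and $c_2$. All these scalars are complex. The MSE is
\begin{align}
E={}&\sum_k\Big|c_1h_ka_{k,1}+c_2h_ka_{k,2}\nonumber\\
&\qquad\quad+c_2a_{k,1}\sum_n f_nb_ng_{k,n}-\rho_k\Big|^2\nonumber\\
&+\Big(|c_1|^2+|c_2|^2+|c_2|^2\sum_n|f_nb_n|^2\Big)\sigma^2. \label{eq:E}
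\end{align}

\subsection{Problem Formulation}
As in \cite[Problem (23)]{lin}, let $\bar e$ be the infimum of \eqref{eq:E} over all designs with $c_2\ne0$ that satisfy
\begin{subequations}\label{eq:cons}
\begin{align}
&|a_{k,1}|^2\le P_0,\quad |a_{k,2}|^2\le P_0, &&\forall k,\label{eq:dev}\\
&|b_n|^2\Big(\sum_k|g_{k,n}a_{k,1}|^2+\sigma^2\Big)\le P_r, &&\forall n.\label{eq:rel}
\end{align}
\end{subequations}
When $N=1$, we drop the index $n$ and put
\begin{gather*}
\SNR_k=\frac{P_0|h_k|^2}{\sigma^2},\qquad
\SNR_{\text{relay-AP}}=\frac{P_r|f|^2}{\sigma^2},\\
\delta=\frac{\min_k|h_k|^2}{\min_k|g_k|^2}.
\end{gather*}
The statement to be proved \cite[Theorem 4.1]{lin} is that $\bar e\le\enr$ whenever $N=1$, $\rho_k=1/K$ for all $k$, and
\begin{equation}\label{eq:cond}
\delta\le1,\qquad
\SNR_{\text{relay-AP}}\ge\frac{K\min_k\SNR_k+\delta}{\big(1+\sqrt{2-2\delta}\big)^2}.
\end{equation}

\section{Performance Analysis by Repetition}
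In this section, we prove that statement in a stronger form.

\begin{theorem}\label{thm:main}
For any number of relays, any weights, any relay channels, and any $P_r\ge0$,
\begin{equation}\label{eq:main}
\bar e\le\eopt\le\enr .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given a design without relays, with $|a_k|^2\le2P_0$ and $c\ne0$, set
\begin{equation}\label{eq:sub}
b_n=0,\quad a_{k,1}=a_{k,2}=\frac{a_k}{\sqrt2},\quad c_1=c_2=\frac{c}{\sqrt2}.
\end{equation}
Then \eqref{eq:cons} holds. Since $c_1a_{k,1}+c_2a_{k,2}=ca_k$ and $|c_1|^2+|c_2|^2=|c|^2$, we have $E=E_0$. Hence $\bar e\le\eopt$.

For the second inequality, take $c=\max_k\rho_k/(\sqrt{2P_0}\,|h_k|)$ and $a_k=\rho_k/(ch_k)$. Then $|a_k|^2\le2P_0$ and $E_0=c^2\sigma^2=\enr$.
\end{IEEEproof}

Theorem \ref{thm:main} contains \cite[Theorem 4.1]{lin} under both readings in Remark \ref{rem:bench}. Its physical meaning is that two half-power copies of a signal add in amplitude, whereas the two noises add only in power. Splitting the budget between the phases therefore costs no accuracy, as long as the AP uses both observations. A badly tuned relay can increase the error by forwarding noise, but it cannot increase the optimal error, because $b_n=0$ is always feasible.

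\begin{remark}
The inequality $\bar e\le\eopt$ cannot be improved without assumptions on the relays. Suppose that every $f_n=0$. Given a feasible two-phase design, put $c=(|c_1|^2+|c_2|^2)^{1/2}$ and $a_k=(c_1a_{k,1}+c_2a_{k,2})/c$. Then $E_0=E$, and $|a_k|^2\le2P_0$ by the Cauchy--Schwarz inequality. Hence $\bar e=\eopt$ in this case.
\end{remark}

\section{Performance Analysis With One Active Relay}
The proof in \cite{lin} shows one fact beyond its statement: under \eqref{eq:cond}, the benchmark $\enr$ can be met even with $c_1=0$. In this section, we obtain this fact directly as well. Following \cite[Appendix B]{lin}, we invert the device--relay channels in the first phase and the direct channels in the second. We describe such a design by the ratio $t$ of the direct amplitude to the relayed amplitude at the AP.

\begin{proposition}\label{prop:active}
Let $N=1$ and $\rho_k=\rho$ for all $k$, and let $P_r$, $f$, and all $g_k$ be nonzero. For every
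\begin{equation}\label{eq:phi}
t\ge\varphi\triangleq\sqrt{\frac{K\min_k\SNR_k+\delta}{\SNR_{\text{relay-AP}}}},
\end{equation}
there is a feasible design with $c_1=0$ and $b\ne0$ for which every term of the sum over $k$ in \eqref{eq:E} vanishes and
\begin{equation}\label{eq:ratio}
\frac{E}{\enr}=\frac{2(t^2+\delta)}{(1+t)^2}
=1+\frac{(t-1)^2-(2-2\delta)}{(1+t)^2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The design is given in Appendix \ref{app:active}.
\end{IEEEproof}

The ratio \eqref{eq:ratio} is at most one exactly when $(t-1)^2\le2-2\delta$. Some $t\ge\varphi$ satisfies this if and only if $\delta\le1$ and $\varphi\le1+\sqrt{2-2\delta}$. These are the two conditions in \eqref{eq:cond}, which also force $P_r$, $f$, and all $g_k$ to be nonzero. Thus \eqref{eq:cond} describes when, within this family of designs, the relay can replace the AP's first observation.

\section{Numerical Example}
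We now show that the restriction $c_1=0$ cannot give the comparison with $\eopt$, even under \eqref{eq:cond}. Take $K=2$, $N=1$, $\rho_1=\rho_2=1/2$, and
\begin{equation}\label{eq:example}
\begin{gathered}
h_1=g_1=g_2=f=1,\qquad h_2=7,\\
P_0=1/2,\qquad P_r=7,\qquad \sigma^2=6.
\end{gathered}
\end{equation}
Here $\delta=1$, $\min_k\SNR_k=1/12$, and $\SNR_{\text{relay-AP}}=7/6$, so \eqref{eq:cond} holds. The benchmark is $\enr=3/2$.

\begin{proposition}\label{prop:example}
For the parameters in \eqref{eq:example}, $\eopt\le3/14$, whereas every feasible two-phase design with $c_1=0$ has $E\ge7/32>3/14$.
\end{proposition}
\begin{IEEEproof}
Both bounds are computed in Appendix \ref{app:example}.
\end{IEEEproof}

In contrast, the substitution \eqref{eq:sub} attains $3/14$ here with no relay power. The first-phase observation is therefore necessary for the stronger reading of the theorem.

\section{Conclusions}
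In this paper, we proved the main theorem of \cite{lin} by showing that the two-phase scheme can imitate every design without relays. The argument needs no condition on the relays or the weights. We also traced the original SNR conditions to the decision to discard the first-phase observation.

Like the original theorem, our result compares optimal errors per aggregation. It does not account for the second time slot, and it gives no guarantee for a local optimization method with an arbitrary starting point. A natural next question is for which relay channels $\bar e$ is strictly smaller than $\eopt$.

\appendices
\section{Proof of Proposition \ref{prop:active}}\label{app:active}
Let $h=\min_k|h_k|$ and $g=\min_k|g_k|$, so that $\delta=h^2/g^2$. Set $c_1=0$ and
\begin{align*}
a_{k,1}&=\sqrt{P_0}\,\frac{g}{g_k}, & a_{k,2}&=\sqrt{P_0}\,\frac{h}{h_k},\\
b&=\frac{h}{tfg}, & c_2&=\frac{\rho t}{(1+t)\sqrt{P_0}\,h}.
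\end{align*}
Constraint \eqref{eq:dev} holds by the choice of $g$ and $h$. Constraint \eqref{eq:rel} holds because
\[
|b|^2(KP_0g^2+\sigma^2)=\frac{KP_0h^2+\delta\sigma^2}{t^2|f|^2}
=\frac{\varphi^2}{t^2}P_r\le P_r .
\]
For every $k$,
\[
c_2(h_ka_{k,2}+fbg_ka_{k,1})=c_2\sqrt{P_0}\,h\Big(1+\frac1t\Big)=\rho .
\]
Only the noise term of \eqref{eq:E} remains, so
\[
E=c_2^2\Big(1+\frac{\delta}{t^2}\Big)\sigma^2
=\frac{\rho^2\sigma^2}{P_0h^2}\cdot\frac{t^2+\delta}{(1+t)^2}.
\]
Dividing by $\enr=\rho^2\sigma^2/(2P_0h^2)$ gives \eqref{eq:ratio}.

\section{Proof of Proposition \ref{prop:example}}\label{app:example}
Without relays, the design $a_1=a_2=1$, $c=1/14$ is feasible and gives $E_0=(6/14)^2+6/14^2=3/14$.

Now take a feasible two-phase design with $c_1=0$, and put $u=|c_2|\sqrt{1+|fb|^2}$. The noise term of \eqref{eq:E} equals $6u^2$. By \eqref{eq:dev} and the Cauchy--Schwarz inequality,
\[
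|c_2(h_ka_{k,2}+fbg_ka_{k,1})|\le u\sqrt{P_0(|h_k|^2+|g_k|^2)} .
\]
The right-hand side is $u$ for $k=1$ and $5u$ for $k=2$. Therefore
\[
E\ge\big(\tfrac12-u\big)_+^2+\big(\tfrac12-5u\big)_+^2+6u^2 .
\]
This lower bound is convex in $u$, and its derivative is $64u-6$ for $u<1/10$. It is thus minimized at $u=3/32<1/10$, where it equals $(169+1+54)/1024=7/32$.

\end{document}
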